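# Optimal Realizable Learning from Networked Examples Combining Contention-Free Slots and Artificial Traffic

Claude

*Autonomous unpublished manuscript*

## Abstract

In recommendation, ranking and link prediction, a training example is a pair of objects, and a popular object appears in many examples. The known guarantees count such a network $G$ as about $\nu$ independent examples, where $\nu$ is its matching number. The correct count for realizable classification has remained open.

This paper shows that the correct count is
$$N(G)=\min_{S,T}\ \big[(|S|+1)(|T|+1)+e(G-S-T)\big].$$
Here $S$ and $T$ are sets of objects on the two sides, and $e(G-S-T)$ counts the examples that avoid both. This is König's formula for $\nu$ with a sum replaced by a product. For every network and every VC dimension $d$, the minimax error lies between $\min\{1,d/N\}$ and $(d/N)\min\{d,\log^2 (2N)\}$, up to universal constants.

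The error is therefore $\Theta(1/N)$ for each fixed $d$, and it is linear in $d$ up to logarithms. Since $N$ can be of order $\nu^2$, the improvement over earlier bounds can be quadratic.

## 1 Introduction

Many data sets label pairs of objects, such as a user and a film, or two documents. Examples that share an object are dependent. Wang, Guo and Ramon [5] formalized this setting and studied its *effective sample size*, the number of independent examples that a network is worth.

Determining this number faces three obstacles. The first is *uneven popularity*. A few objects may occur in almost every example, so the number of examples says little.

The second is *lack of symmetry*. Leave-one-out arguments exchange the test point with a training point. Here the test pair consists of two new objects, whereas a training pair usually consists of objects seen elsewhere.

The third is the *weakness of consistent learners*. On a network, a hypothesis that fits all the data can have error quadratic in the VC dimension (§8).

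Existing bounds rely on groups of independent examples. Some color the examples so that each color class is a matching [2, 3, 4]. Others weight them by a fractional matching [5, 6]. None gives a rate better than $1/\nu$. Wang et al. [6] point out the lack of tight bounds on incomplete graphs under low noise. To our knowledge, the optimal rate was unknown even without noise.

In this paper, we determine *the effective sample size of every network of pairs for realizable classification*. Our terminology comes from Aurora, the scheduler of Li et al. [1] for Mixture-of-Experts inference. Aurora views an all-to-all exchange as a traffic matrix and sends it in slots that overload no device. Its analysis adds artificial traffic with prescribed row and column sums, which is never sent. We apply analogous devices to the matrix of labeled pairs.

Three findings give the result. First, for every dyadic way of dividing bandwidth between rows and columns, the network contains a slot of about $N$ examples. Second, artificial traffic passes information from each slot to the next, which gives a near-linear dependence on $d$. Third, assigning each point of the input space to a suitable slot removes all logarithms for fixed $d$.

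For instance, take $r$ people, each paired with $r$ separate acquaintances, under a symmetric relation. Earlier bounds value these $r^2$ labels at $r$ independent examples. They are worth $\Theta(r^2)$.

## 2 Preliminaries

We describe the model (§2.1), recall the matching bound (§2.2), and state the standard facts that we use (§2.3). Logarithms are in base 2, and $C$ denotes a universal constant that may change between occurrences.

### 2.1 Networked Examples

**Heterogeneous networks.** There are two types of objects, the *rows* $L$ and the *columns* $R$. A network $G$ is a fixed finite set $E\subseteq L\times R$ of examples. Row $u$ has a feature $x_u\sim P$ and column $v$ has a feature $y_v\sim Q$, all independently. Example $uv\in E$ has the label $c(x_u,y_v)\in\{0,1\}$, where the target $c$ belongs to a known class $\mathcal C$. The test pair is a fresh draw from $\mu=P\times Q$.

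**Homogeneous networks.** There is one set $V$ of objects, with independent features from $P$. Examples are ordered pairs of distinct objects, and the test pair is drawn from $P\times P$. An undirected example with a symmetric label is recorded in both orders.

**Traffic matrix.** In both cases we view $E$ as a zero-one matrix. In a homogeneous network, its rows and columns are two copies of $V$. The quantities $\nu(G)$ and $N(G)$ always refer to this matrix.

**Minimax error.** A learner knows $G$ and $\mathcal C$, but not the distributions. It sees the features, the labels on $E$ and the test pair, and then predicts the test label. It may be randomized and improper. Define
$$\mathrm{err}_d(G)=\sup_{\mathrm{VC}(\mathcal C)\le d}\ \inf_{\text{learner}}\ \sup_{\text{distributions},\ c\in\mathcal C}\ \Pr[\text{the prediction is wrong}].$$
Classes are taken to be countable, to avoid questions of measurability.

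### 2.2 The Matching Bound

Examples on disjoint objects are independent. Running the one-inclusion learner [7] on a largest such set gives $\mathrm{err}_d(G)=O(d/\nu)$. For pairs, the fractional matching number of [5] is within a constant factor of $\nu$, and it is at least the sample size given by the coloring bounds. Thus $d/\nu$ is the rate to beat.

### 2.3 Prerequisites

*Rank functions obey the rules of entropy.* A rank function is a monotone submodular set function $h$ with $h(\emptyset)=0$. With commas denoting unions, put
$$h(A\mid D)=h(A,D)-h(D),\qquad I(A;B\mid D)=h(A\mid D)-h(A\mid D,B).$$
Both quantities are nonnegative and satisfy the usual chain rules. For disjoint sets $A_1,\dots,A_k$ with union $A$, the chain rule gives
$$\sum_i h(A_i\mid D,\ A\setminus A_i)\le h(A\mid D).\tag{1}$$

*VC classes have few patterns.* A class of VC dimension $d$ labels $k$ points in at most $(k+1)^d$ ways [18].

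*Chaining controls polynomials in random signs.* Let $\mathcal U$ be a countable class of sets of VC dimension at most $d$, where $d\ge1$. Let $\rho$ be a measure of finite mass $M$, and let $j\in\{1,2\}$. Let $(Y_U)_{U\in\mathcal U}$ be multilinear polynomials of degree at most $j$ in independent uniform signs. If $\mathbb E Y_U^2\le M$ and $\mathbb E(Y_U-Y_{U'})^2\le\rho(U\triangle U')$ for all $U,U'$, then
$$\mathbb E\sup_U|Y_U|\le C\,d^{j/2}\sqrt M.\tag{2}$$
This combines Bonami's inequality [12, Theorem 9.21], the chaining inequality [11, Theorem 2.2.4] and the covering bound for VC classes [11, Theorem 2.6.4].

## 3 Overview

**Effective sample size.** For $S\subseteq L$ and $T\subseteq R$, let $e(G-S-T)$ count the examples with row outside $S$ and column outside $T$. Define
$$N(G)=\min_{S\subseteq L,\ T\subseteq R}\big[(|S|+1)(|T|+1)+e(G-S-T)\big].\tag{3}$$
König's theorem says that $\nu=\min_{S,T}[\,|S|+|T|+e(G-S-T)\,]$, and that the minimum is attained with $e(G-S-T)=0$. Hence
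$$\nu+1\le N\le(\nu/2+1)^2.$$

One maximum flow computes $N$. Use unit arcs from a source to each column, from $v$ to $u$ for each $uv\in E$, and from each row to a sink. Add an artificial unit arc from every row to every column. The cut whose source side contains $S$ and $R\setminus T$ has capacity $|S|+|T|+|S||T|+e(G-S-T)$. The flow value is therefore $N-1$.

**Main result.**

**Theorem 3.1.** *For every network $G$ of either kind and every $d\ge1$, with $N=N(G)$,*
$$\frac1C\min\Big\{1,\frac dN\Big\}\ \le\ \mathrm{err}_d(G)\ \le\ C\,\frac dN\,\min\{d,\ \log^2(2N)\}.$$
*For classes with at most $2^d$ concepts, the lower bound still holds and $\log^2(2N)$ improves to $\log(2N)$.*

The proof has four parts.

**Bottlenecks and slots** (§4). A pair $(S,T)$ attaining (3) gives the lower bound. The absence of a better pair gives a sequence of full slots.

**Large dimension + Heterogeneous** (§5). We link the slots by artificial traffic and obtain the bound $d\log^2(2N)/N$.

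**Fixed dimension + Heterogeneous** (§6). A majority vote of consistent hypotheses achieves $d^2/N$.

**Homogeneous networks** (§7). Both regimes reduce to the heterogeneous case.

## 4 Bottlenecks and Slots

In this section, we explain both directions of the formula (3).

**Solution overview.** We first hide labels behind the popular objects (§4.1). We then extract the slots used by both learners (§4.2).

### 4.1 A product of rare features stays hidden

**Theorem 4.1.** *For every heterogeneous network, $\mathrm{err}_d(G)\ge d/(8(16N+d))$. The class that witnesses this has $2^d$ concepts.*

*Proof.* Let $S,T$ attain (3), and put $e_0=e(G-S-T)$. Set
$$a=4(|S|+1),\qquad b=\max\{4(|T|+1),\ \lceil(4e_0+d)/a\rceil\}.$$
Then $4e_0+d\le ab\le16N+d$. Let $P$ and $Q$ be uniform on $[a]$ and $[b]$. Fix $d$ cells of $[a]\times[b]$. The target takes independent fair bits on these cells and is zero elsewhere.

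A cell $(i,j)$ can be observed only if a row in $S$ has feature $i$, a column in $T$ has feature $j$, or one of the other $e_0$ examples lands on it. This has probability at most
$$|S|/a+|T|/b+e_0/(ab)\le3/4.$$
The test pair therefore lands on an unobserved cell among the $d$ with probability at least $d/(4ab)$. Given this event, every learner errs with probability $1/2$. ∎

### 4.2 Every division of bandwidth admits a full slot

A *slot* is a set of examples with a limit on the number in each row and in each column. A matching is a slot with both limits equal to one.

**Theorem 4.2.** *Suppose $N\ge2$, and let $n=2^m$ be the largest power of two with $2n\le N$, so that $n>N/4$. For each $s=0,\dots,m$, there is a set $F_s\subseteq E$ of exactly $n$ examples, with at most $n/2^s$ in each row and at most $2^s$ in each column.*

*Proof.* Take an inclusion-maximal set $F\subseteq E$ that obeys both limits. If $|F|\ge n$, discard the surplus.

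Otherwise, let $S$ and $T$ be the rows and columns at their limits. Counting the examples of $F$ gives $|S|+1\le2^s$ and $|T|+1\le n/2^s$. By maximality, $F$ contains every example that avoids $S$ and $T$. Thus $N\le n+|F|<2n$, a contradiction. ∎

We call $F_0,\dots,F_m$ the *ladder*. Its slots may overlap.

> **Takeaway 1**
> - No learner beats the rate $\min\{1,d/N\}$.
> - For each dyadic division of bandwidth, some slot carries more than $N/4$ examples.

## 5 Large Dimension on Heterogeneous Networks

In this section, we prove the upper bounds that are nearly linear in $d$.

**Solution overview.** We reduce learning to an inequality for rank functions (§5.1). We then prove that inequality by moving along the ladder (§5.2).

We may assume $m\ge4$, since otherwise $N<32$ and the bounds are trivial. Delete all examples outside the ladder and all unused objects, so that $|L|,|R|\le n(m+1)$. Add the test row $u^*$ and the test column $v^*$, and write
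$$\Omega=(L\cup\{u^*\})\times(R\cup\{v^*\}),\qquad e^*=(u^*,v^*).$$
A rank function on $\Omega$ is *symmetric* if it is invariant under permutations of the rows and of the columns.

### 5.1 Bounding the error reduces to bounding a rank

**Theorem 5.1.** *Every symmetric rank function with $h(\Omega)\le H$ satisfies*
$$h(e^*\mid E)\le700\,mH/n.$$

We first derive the learning guarantee from this inequality.

**Theorem 5.2.** *A class of VC dimension $d$ can be learned with error at most $Cd\log^2(2N)/N$. A class with at most $2^d$ concepts can be learned with error at most $Cd\log(2N)/N$.*

*Proof.* Consider the following finite game. Nature picks a set $\mathcal T\subseteq\{0,1\}^\Omega$ with $|\mathcal T|\le2^H$ and a member $Z\in\mathcal T$. Uniformly random row and column permutations are applied to the pair $(\mathcal T,Z)$. The learner then sees $\mathcal T$ and $Z_E$, and guesses $Z_{e^*}$.

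Fix a mixed strategy of Nature. Let $h(F)$ be the Shannon entropy of $Z_F$ given $\mathcal T$, after the permutations. This is a symmetric rank function with $h(\Omega)\le H$.

A bit of bias $p$ has entropy at least $2\min\{p,1-p\}$. The best response therefore errs with probability at most $h(e^*\mid E)/2\le350mH/n$. By the minimax theorem, one randomized rule achieves this bound against all strategies.

Our learner applies that rule with $\mathcal T$ equal to the set of patterns of $\mathcal C$ on the feature pairs indexed by $\Omega$. Here $Z$ is the pattern of the target. The features on each side are i.i.d., so the law of $(\mathcal T,Z)$ is permutation invariant and arises from a mixed strategy. Finally, we may take $H=d\log(|\Omega|+1)\le Cdm$ in the first case and $H=d$ in the second. ∎

### 5.2 Linking the slots with artificial traffic

The first slot has distinct columns, so its rows have been tried on many unrelated columns. The last slot has distinct rows, each so little used that it resembles the test row. We pass from one end to the other by giving the test row artificial examples. They appear only in the analysis.

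Draw $q$ uniformly from $[1/4,1/2]$. Given $q$, put each column of $R$ in a set $J$ independently with probability $q$. Define:

- $D=E\cap(L\times J)$, the examples in the chosen columns;
- $B_v$, the examples of $E$ in column $v$;
- $A_u=\{(u^*,v):v\in J,\ uv\in E\}$, an artificial copy of row $u$ on the test row;
- $\varepsilon(u)=h(e^*\mid D,A_u)$;
- $\lambda(u,v)=h((u^*,v)\mid D,A_u,B_v)$, for $v\notin J$.

**Lemma 5.3.** *For all rows $u,u'\in L$ and all $v\in R\setminus J$,*
$$\varepsilon(u)\le\lambda(u,v)+h(B_v\mid D),\tag{4}$$
$$\varepsilon(u)\le\varepsilon(u')+\lambda(u,v)+I(A_{u'};B_v\mid D)+I(A_u;B_v\mid D,A_{u'}).\tag{5}$$

*Proof.* Let $e=(u^*,v)$. Exchanging the columns $v$ and $v^*$ fixes $D$, $A_u$ and $A_{u'}$. Hence $\varepsilon(u')=h(e\mid D,A_{u'})$ and
$$\varepsilon(u)=h(e\mid D,A_u)=\lambda(u,v)+I(e;B_v\mid D,A_u).$$
The last term is at most $h(B_v\mid D)$, which gives (4). By the chain rule, it is also at most
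$$I(e;B_v\mid D,A_u,A_{u'})+I(A_{u'};B_v\mid D,A_u)\le\varepsilon(u')+I(A_u,A_{u'};B_v\mid D).$$
One more use of the chain rule gives (5). ∎

The coefficient of $\varepsilon(u')$ in (5) is exactly one, so losses along the ladder only add up. To bound them, put
$$\Lambda=\sum_{uv\in E,\ v\notin J}\lambda(u,v),\qquad \Phi(A')=\sum_{u\in L}\ \sum_{v\in R\setminus J}I(A_u;B_v\mid D,A').$$

**Lemma 5.4.** *The following bounds hold.*

1. $\sum_u h(A_u\mid D)\le H$ *for every* $J$.
2. $\mathbb E\sum_{v\notin J}h(B_v\mid D)\le3H$.
3. $\mathbb E\Lambda\le3H$.
4. $\mathbb E\,\Phi(A')\le7H$, *both for* $A'=\emptyset$ *and for* $A'=A_{u'}$ *with any fixed row* $u'$.

Each sum has many terms, but they all draw on the same total rank $H$. The proof is in Appx. A.

*Proof of Theorem 5.1.* Let $t=m-4$.

**1. Keep a quarter of each slot outside $J$.** Given $q$, the number of examples of $F_s$ in columns outside $J$ has mean at least $n/2$ and variance at most $n2^s/4$. By Chebyshev's inequality, it is below $n/4$ with probability at most $4\cdot2^s/n$. These probabilities sum to less than $1/2$ over $s\le t$. Call $J$ *good* if none of these events occurs.

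For good $J$ and $s\le t$, let $p_s$ be the uniform distribution on the examples of $F_s$ in columns outside $J$. Let $\pi_s$ and $\chi_s$ be its row and column marginals. Let $\bar\pi_s(u)$ be the fraction of $F_s$ in row $u$, which does not depend on $J$. Then
$$p_s\le4/n,\qquad\pi_s\le4\bar\pi_s\le4\cdot2^{-s},\qquad\chi_s\le4\cdot2^s/n.$$
Put $\varepsilon_s=\sum_u\pi_s(u)\varepsilon(u)$.

**2. Add artificial traffic between consecutive slots.** For $1\le s\le t$, define
$$X_s(u',v)=\pi_{s-1}(u')\,\chi_s(v).$$
This matrix has the row sums of $p_{s-1}$ and the column sums of $p_s$. Its entries are at most $32/n$, and its support need not lie in $E$.

Average (5) over independent $uv\sim p_s$ and $u'\sim\pi_{s-1}$. The pair $(u',v)$ has law $X_s$, so
$$\varepsilon_s-\varepsilon_{s-1}\le\frac4n\Lambda+\frac{32}n\Phi(\emptyset)+\frac{16}n\sum_{u'}\bar\pi_{s-1}(u')\,\Phi(A_{u'}).\tag{6}$$

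**3. Bound the two ends and sum.** Averaging (4) over $p_0$ gives
$$\varepsilon_0\le\frac4n\Big(\Lambda+\sum_{v\notin J}h(B_v\mid D)\Big).\tag{7}$$
Also $h(e^*\mid E)\le h(e^*\mid D)\le\varepsilon(u)+h(A_u\mid D)$ for every $u$. Averaging over $\pi_t$ and using Lemma 5.4(1) gives
$$h(e^*\mid E)-\varepsilon_t\le64H/n.\tag{8}$$

Add (7), (8) and the $t$ instances of (6). The left sides sum to the deterministic number $h(e^*\mid E)$. The right sides are defined and nonnegative for every $J$. By Lemma 5.4, their sum has expectation at most $(24+64+348t)H/n$. Since $J$ is good with probability at least $1/2$,
$$h(e^*\mid E)\le2(88+348t)H/n\le700\,mH/n.\qquad∎$$

> **Takeaway 2**
> - Artificial traffic with matching row and column sums makes the bounds for consecutive slots telescope.
> - The resulting error is $d/N$ up to logarithms.

## 6 Fixed Dimension on Heterogeneous Networks

In this section, we remove all logarithms at the price of a factor $d$.

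**Solution overview.** We show that fresh data corrects most of any fixed error region (§6.1). We then split the network into independent parts (§6.2) and apply Hanneke's recursive vote [9] (§6.3).

### 6.1 Fresh data corrects most of a fixed region

**Theorem 6.1.** *For each $\gamma\in(0,1)$, there is a constant $C_\gamma$ with the following property. Let $\mathcal U$ be a countable class of sets of VC dimension at most $d$, and let $W$ be a fixed measurable set of feature pairs. Then*
$$\mathbb E\sup\{\mu(U\cap W):U\in\mathcal U,\ (x_u,y_v)\notin U\text{ for all }uv\in E\}\le\gamma\,\mu(W)+C_\gamma d^2/N,$$
*where an empty supremum is zero.*

The idea is to assign each feature $x$ to one slot. If $x$ meets a large part of $W$, we choose a slot with few examples per row. This keeps the load on every row and column small, and (2) then gives uniform convergence inside $W$. The full proof is in Appx. B.

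### 6.2 A network splits into independent parts

**Theorem 6.2.** *Let $\kappa=2^{-31}$. Every network $G$ of either kind contains four heterogeneous networks $G_0,\dots,G_3$ on disjoint sets of objects, with $N(G_i)\ge\kappa N(G)$ for each $i$.*

*Proof.* The case $N(G)=1$ is trivial, so take the ladder of Theorem 4.2. Give each object an independent uniform tag from $\{0,1,2,3\}\times\{\text{row},\text{column}\}$. An example belongs to $G_i$ if its first object has the tag $(i,\text{row})$ and its second has the tag $(i,\text{column})$. This has probability $p=2^{-6}$.

Each object lies in at most $\Delta_s=n/2^s+2^s$ examples of $F_s$. Hence $|F_s\cap G_i|$ has mean $pn$ and variance at most $2pn\Delta_s$. It is below $n/2^7$ with probability at most $2^9(2^{-s}+2^{s-m})$. Over all $i$ and all $14\le s\le m-14$, these probabilities sum to at most $1/2$. Fix tags for which none of these events occurs.

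Suppose that $(|S|+1)(|T|+1)\le n/2^{29}$. Choose $s$ with
$$2^{14}(|S|+1)\le2^s<2^{15}(|S|+1).$$
Then $2^s(|T|+1)\le n/2^{14}$, so $14\le s\le m-14$. Each of $S$ and $T$ meets at most $n/2^{14}$ examples of $F_s$. Thus $e(G_i-S-T)\ge n/2^8$.

It follows that $N(G_i)\ge n/2^{29}\ge\kappa N(G)$. ∎

### 6.3 Voting removes the logarithms

**Algorithm 1.** $\mathrm{Vote}(G,\mathcal A)$, where $\mathcal A$ is a set of additional labeled examples.

1. If $N(G)\le1/\kappa$, return a list of one concept: the first one, in a fixed enumeration of $\mathcal C$, that is consistent with $\mathcal A$ and $G$.
2. Otherwise, take $G_0,\dots,G_3$ from Theorem 6.2, without looking at the data.
3. For $i=1,2,3$, let $\mathcal L_i=\mathrm{Vote}(G_0,\ \mathcal A\cup G_j\cup G_k)$, where $\{i,j,k\}=\{1,2,3\}$.
4. Return the concatenation of $\mathcal L_1,\mathcal L_2,\mathcal L_3$.

In step 2, every part has $N>1$ and so contains an example. Hence $G_0$ has fewer examples than $G$, and the recursion ends. The three lists have equal length, and every returned concept is consistent with $\mathcal A$.

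**Theorem 6.3.** *The majority vote of $\mathrm{Vote}(G,\emptyset)$ has expected error at most $Cd^2/N(G)$.*

*Proof.* Let $W$ be the set of feature pairs on which at least half of the returned list errs. We show by induction on the number of examples that $\mathbb E\mu(W)\le Kd^2/N(G)$ for every fixed, correctly labeled $\mathcal A$. The base case holds if $K\ge1/\kappa$.

Define $W_i$ in the same way for $\mathcal L_i$. Conditioning on $G_j$ and $G_k$, the induction hypothesis gives $\mathbb E\mu(W_i)\le Kd^2/(\kappa N)$.

Each point of $W$ lies in some $W_i$, and at least a quarter of the concepts in the other two lists err on it. Therefore
$$\mu(W)\le4\sum_{i=1}^3\ \max_{c'\in\mathcal L_j\cup\mathcal L_k}\mu(W_i\cap\{c'\ne c\}).$$
These concepts $c'$ are consistent with $G_i$, and $W_i$ is independent of the features in $G_i$. The sets $\{c'\ne c\}$ form a class of VC dimension at most $d$. Theorem 6.1, applied to $G_i$ conditionally on $W_i$, gives
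$$\mathbb E\mu(W)\le12(\gamma K+C_\gamma)\frac{d^2}{\kappa N}.$$
Taking $\gamma=\kappa/24$ and $K=\max\{1,24C_\gamma\}/\kappa$ completes the induction. ∎

> **Takeaway 3**
> - For each fixed VC dimension, the minimax error is $\Theta(1/N)$, uniformly over networks.
> - A majority vote of consistent hypotheses attains this rate.

## 7 Homogeneous Networks

In this section, we complete the proof of the main result.

**Solution overview.** The upper bounds pass to a heterogeneous subnetwork. The lower bound gives each object two independent features.

*Proof of Theorem 3.1.* Theorems 4.1, 5.2 and 6.3 settle the heterogeneous case. For a homogeneous network, run the same learners on the part $G_0$ from Theorem 6.2, with $Q=P$.

For the lower bound, give each object a uniform feature $(x,y)\in[a]\times[b]$, with $a,b$ as in Theorem 4.1. Label the pair $((x,y),(x',y'))$ by $c(x,y')$. The proof of Theorem 4.1 applies unchanged. ∎

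For undirected networks, the lower bound holds even for symmetric concepts. Use the label $c(x,y')\oplus c(x',y)$, which again gives at most $2^d$ concepts. The test label is a fresh fair bit whenever $(x,y')$ is an unobserved cell among the $d$ and $(x',y)\ne(x,y')$. The extra condition costs a factor of $1-1/(ab)\ge15/16$.

> **Takeaway 4**
> - The same formula $N(G)$ governs bipartite, directed and undirected data.

## 8 Evaluation

We answer three questions by exact calculation.

**(Q1) When is the matching number correct?** Taking $S=L$ or $T=R$ in (3) gives $N\le\min\{|L|,|R|\}+1$. Thus $N=\nu+1$ whenever one side can be fully matched. This covers complete and biregular networks, where the matching bound is therefore optimal.

**(Q2) How large can the gain be?** Take $r$ stars centered on rows and $r$ stars centered on columns, all disjoint and each with $r$ leaves. This is also the traffic matrix of the undirected example in §1.

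Leaves never help in (3). Choosing $i$ row centers and $j$ column centers costs
$$(i+1)(j+1)+(2r-i-j)r.$$
This expression is affine in each variable, and checking the four corners gives $N=r^2+r+1$.

| Network | Examples | $\nu$ | $N$ | Earlier bound | Minimax error |
|---|---|---|---|---|---|
| Complete $r\times r$ | $r^2$ | $r$ | $r+1$ | $O(1/r)$ | $\Theta(1/r)$ |
| $r$ row stars | $r^2$ | $r$ | $r+1$ | $O(1/r)$ | $\Theta(1/r)$ |
| $r$ row stars and $r$ column stars | $2r^2$ | $2r$ | $r^2+r+1$ | $O(1/r)$ | $\Theta(1/r^2)$ |

*Table 1. Rates for fixed VC dimension.*

Each half of the last network is worth about $r$ examples. Together they are worth about $r^2$, although they share no object.

**(Q3) Is every consistent learner nearly optimal?** No. On the last network, let $P$ and $Q$ be uniform on $[2r]$. Fix $k\le r$, let $\mathcal C$ consist of the sets $A\times B$ with $|A|,|B|\le k$, and take the empty target.

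A shattered set uses at most $k$ rows and $k$ columns of $[2r]^2$. Each of its cells is alone in its row or in its column, since otherwise every rectangle containing the other cells would contain it. The VC dimension is therefore at most $2k$.

Choose $A$ and $B$ of size $k$ that avoid the features of the row centers and the column centers, respectively. Then $A\times B$ fits the data and has error $k^2/(4r^2)$. Theorem 5.2 gives $O(k\log^2(2r)/r^2)$, which is smaller by almost a factor of $k$.

## 9 Related Work

**Coloring and weighting.** Janson's inequality [2] underlies the coloring bounds of [3, 4]. The closest earlier works are [5], which introduced the fractional matching bound, and [6], which studied fast rates under low noise. However, their guarantees never improve on $1/\nu$.

**Complete networks.** When all pairs are labeled, U-process methods [13, 14] and high-arity PAC theory [15] apply. Appx. B uses the standard Hoeffding decomposition from the U-process literature. These works do not determine the rate for a general fixed pattern of pairs.

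**Optimal PAC learning.** Our transductive game follows [7], and the bound on Bayes error by information gain follows [8]. Algorithm 1 and its induction are Hanneke's [9], which builds on Simon [10]. Theorems 6.1 and 6.2 are what make that scheme work on networks.

**Random conditioning.** Lemma 5.4(4) reveals a random fraction of the data to reduce mutual information. This device comes from [16, 17].

**Traffic scheduling.** Our contention-free slots under unequal bandwidths, and artificial traffic with prescribed sums, are named after similar devices in Aurora [1]. They go back to the matrix decompositions of König, Birkhoff and von Neumann. Aurora does not consider statistical learning, and our proofs do not depend on its theorems.

## 10 Conclusion

A network of labeled pairs is worth $N(G)$ independent examples for realizable classification. This is exact up to constants for each fixed VC dimension, and up to logarithms uniformly in the dimension.

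When $d$ and $N$ both grow, a factor $\min\{d,\log^2(2N)\}$ remains between our bounds, and we do not know whether it can be removed. The learner of §5 is not computationally efficient, and we have not optimized the constants. Examples with three or more objects are a further direction.

## References

[1] J. Li, S. Tripathi, L. Rastogi, Y. Lei, R. Pan, Y. Xia. Optimizing Mixture-of-Experts inference time combining model deployment and communication scheduling. arXiv:2410.17043, 2024.

[2] S. Janson. Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms*, 2004.

[3] N. Usunier, M.-R. Amini, P. Gallinari. Generalization error bounds for classifiers trained with interdependent data. *NIPS*, 2005.

[4] L. Ralaivola, M. Szafranski, G. Stempfel. Chromatic PAC-Bayes bounds for non-IID data. *JMLR*, 2010.

[5] Y. Wang, Z.-C. Guo, J. Ramon. Learning from networked examples. *ALT*, 2017. arXiv:1405.2600; see also arXiv:1306.0393.

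[6] Y. Wang, Y. Wang, X. Liu, J. Pu. On the ERM principle with networked data. *AAAI*, 2018.

[7] D. Haussler, N. Littlestone, M. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 1994.

[8] D. Haussler, M. Kearns, R. Schapire. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. *Machine Learning*, 1994.

[9] S. Hanneke. The optimal sample complexity of PAC learning. *JMLR*, 2016.

[10] H. U. Simon. An almost optimal PAC algorithm. *COLT*, 2015.

[11] A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[12] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[13] S. Clémençon, G. Lugosi, N. Vayatis. Ranking and empirical minimization of U-statistics. *Annals of Statistics*, 2008.

[14] G. Papa, A. Bellet, S. Clémençon. On graph reconstruction via empirical risk minimization: fast learning rates and scalability. *NIPS*, 2016.

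[15] L. Coregliano, M. Malliaris. High-arity PAC learning via exchangeability. arXiv:2402.14294, 2024.

[16] A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 2008.

[17] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

[18] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory A*, 1972.

# Appendix

## A Proof of Lemma 5.4

Write $\mathbb E_q$ for the expectation with $q$ fixed. For any functions $f$ and $\Psi$, conditioning on all columns but one gives
$$\mathbb E_q\sum_{v\notin J}f(J,v)=\frac{1-q}q\,\mathbb E_q\sum_{v\in J}f(J-v,v),\tag{9}$$
$$\mathbb E_q\sum_{v\notin J}\big[\Psi(J)-\Psi(J+v)\big]=-(1-q)\frac{\mathrm d}{\mathrm dq}\mathbb E_q\Psi(J).\tag{10}$$
Note that $(1-q)/q\le3$.

**1. Bound the artificial rows.** Let $D^u$ be the part of $D$ in row $u$. Exchanging $u$ and $u^*$ maps $A_u$ to $D^u$ and fixes $D\setminus D^u$. Hence
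$$h(A_u\mid D)\le h(A_u\mid D\setminus D^u)=h(D^u\mid D\setminus D^u).$$
By (1), the right sides sum to at most $H$.

**2. Bound the columns.** By (9) and (1),
$$\mathbb E_q\sum_{v\notin J}h(B_v\mid D)=\frac{1-q}q\,\mathbb E_q\sum_{v\in J}h(B_v\mid D\setminus B_v)\le3H.$$

**3. Bound the single examples.** For $uv\in E$, adding $v$ to $J$ adds $B_v$ to $D$ and adds $(u^*,v)$ to $A_u$. By (9), (1) and step 1,
$$\mathbb E_q\Lambda=\frac{1-q}q\,\mathbb E_q\sum_u\sum_{e\in A_u}h(e\mid D,\ A_u-e)\le\frac{1-q}qH\le3H.\tag{11}$$

**4. Bound the mutual information.** Define $\Psi(J)=\sum_uh(A_u\mid D,A')$, with all sets formed from $J$. By step 1, $0\le\Psi\le H$.

Add a column $v\notin J$. The set $A'$ may grow, and ignoring this growth can only increase each conditional rank. The set $A_u$ grows only if $uv\in E$. The chain rule therefore gives
$$\Psi(J+v)\le\sum_uh(A_u\mid D,B_v,A')+\sum_{u:\,uv\in E}\lambda(u,v),$$
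where the sets on the right are formed from $J$. Subtracting from $\Psi(J)$ and summing over $v$ yields
$$\Phi(A')\le\sum_{v\notin J}\big[\Psi(J)-\Psi(J+v)\big]+\Lambda.$$

Let $\psi(q)=\mathbb E_q\Psi$. Since $\Phi\ge0$, (10) and (11) give
$$\mathbb E_q\Phi(A')\le\frac{\mathbb E_q\Phi(A')}{1-q}\le-\psi'(q)+\frac Hq.$$
Averaging over $q\in[1/4,1/2]$ gives at most $4H+4H\ln2<7H$. ∎

## B Proof of Theorem 6.1

Let $w=\mu(W)$. The supremum never exceeds $w$, so we may assume $w>C_\gamma d^2/N$. We take $C_\gamma\ge4$. The ladder then exists, and $wn\ge C_\gamma d^2/4\ge1$. Put $\eta=\sqrt{w/n}$, so that
$$\eta\ge1/n,\qquad d\eta\le2w/\sqrt{C_\gamma}.\tag{12}$$

**1. Discard the pairs that are heavy on both sides.** Define
$$\alpha(x)=Q\{y:(x,y)\in W\},\qquad\beta(y)=P\{x:(x,y)\in W\},$$
$$W'=\{(x,y)\in W:\alpha(x)\beta(y)\le2w/\gamma\}.$$
Under $\mu$, the product $\alpha(x)\beta(y)$ has mean $w^2$. Markov's inequality gives $\mu(W\setminus W')\le\gamma w/2$.

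**2. Assign each row feature to a slot.** Let $s(x)$ be the least integer $s\ge0$ with $\alpha(x)\le\eta2^s$. Since $\eta n\ge1$, we have $s(x)\le m$. Also $2^{s(x)}\le\max\{1,2\alpha(x)/\eta\}$. Define
$$g_{uv}(x,y)=\frac1n\,\mathbf 1[uv\in F_{s(x)}]\,\mathbf 1_{W'}(x,y),\qquad Y(U)=\sum_{uv\in E}(g_{uv}\mathbf 1_U)(x_u,y_v).$$
Every slot has $n$ examples, so $\sum_{uv}g_{uv}=\mathbf 1_{W'}$ and $\mathbb EY(U)=\mu(U\cap W')$. If $U$ contains no example, then $Y(U)=0$. It therefore suffices to prove
$$\mathbb E\sup_U|Y(U)-\mathbb EY(U)|\le\gamma w/2.\tag{13}$$

**3. Bound the row and column loads.** The limits of the slots give
$$r_u(x):=\sum_v\int g_{uv}(x,y)\,\mathrm dQ(y)\le2^{-s(x)}\alpha(x)\le\eta,$$
$$k_v(y):=\sum_u\int g_{uv}(x,y)\,\mathrm dP(x)\le\frac{\beta(y)}n\sup_{x:(x,y)\in W'}2^{s(x)}\le\max\Big\{\frac1n,\frac{4w}{\gamma\eta n}\Big\}=\frac{4\eta}\gamma.$$
Each of $\sum_u\mathbb Er_u$, $\sum_v\mathbb Ek_v$ and $\sum_{uv}\mathbb Eg_{uv}$ equals $\mu(W')\le w$. Hence
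$$\sum_u\mathbb Er_u^2\le\eta w,\qquad\sum_v\mathbb Ek_v^2\le\frac{4\eta w}\gamma,\qquad\sum_{uv}\mathbb Eg_{uv}^2\le\frac wn=\eta^2.\tag{14}$$

**4. Apply chaining.** Write $Y-\mathbb EY=Y_1+Y_2+Y_{12}$. The three terms integrate $g_{uv}\mathbf 1_U$ against
$$(\delta_{x_u}-P)\times Q,\qquad P\times(\delta_{y_v}-Q),\qquad(\delta_{x_u}-P)\times(\delta_{y_v}-Q),$$
respectively, and sum over $uv\in E$.

For $Y_1$, let $\phi_u(U)=\sum_v\int(g_{uv}\mathbf 1_U)(x_u,y)\,\mathrm dQ(y)$. Given the features, $\phi_u$ is a measure of mass $r_u(x_u)$. Symmetrization with independent signs $\sigma_u$ gives
$$\mathbb E\sup_U|Y_1(U)|\le2\,\mathbb E\sup_U\Big|\sum_u\sigma_u\phi_u(U)\Big|.$$
Moreover,
$$\sum_u(\phi_u(U)-\phi_u(U'))^2\le\sum_ur_u(x_u)\,\phi_u(U\triangle U').$$
Thus (2) applies conditionally with $j=1$ and $\rho=\sum_ur_u(x_u)\phi_u$, whose mass is $\sum_ur_u(x_u)^2$. By Jensen's inequality and (14), $\mathbb E\sup|Y_1|\le C\sqrt{d\eta w}$. The same argument for columns gives $\mathbb E\sup|Y_2|\le C\sqrt{d\eta w/\gamma}$.

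For $Y_{12}$, use Jensen's inequality to replace $P$ and $Q$ by point masses at independent copies $x'_u$ and $y'_v$. Exchanging each feature with its copy at random introduces independent signs $\sigma_u$ and $\tau_v$. Expanding into four terms gives
$$\mathbb E\sup_U|Y_{12}(U)|\le4\,\mathbb E\sup_U\Big|\sum_{uv}\sigma_u\tau_v\,(g_{uv}\mathbf 1_U)(x_u,y_v)\Big|.$$
Apply (2) conditionally with $j=2$ and $\rho=\sum_{uv}g_{uv}(x_u,y_v)^2\,\delta_{(x_u,y_v)}$. By Jensen's inequality and (14), the right side is at most $Cd\eta$.

By (12), the three bounds sum to at most
$$Cw\big(\gamma^{-1/2}C_\gamma^{-1/4}+C_\gamma^{-1/2}\big).$$
This is at most $\gamma w/2$ once $C_\gamma$ is large enough, which proves (13). ∎
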